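# The Delta Method for Kernel Functionals Without a Negligible Quadratic Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the delta method of Aït-Sahalia [1994] for functionals of a kernel density estimator, with data whose β-mixing coefficients are $O(k^{-\delta})$. If $\delta>1$, the functional derivative may be any bounded function. If $\delta>2$ and the pair densities are uniformly bounded, it may be any generalized function with a compact support on which the density is positive. The quadratic remainder need not be negligible. Under nondegeneracy and Lindeberg-type conditions, two limit theorems are proved. The plug-in estimator is asymptotically normal around a deterministic sequence when the derivative satisfies a continuity condition. For sufficiently differentiable functionals whose smoothed derivatives are of order $h^{-\gamma}$, a corrected estimator is asymptotically normal around the true value. For functionals smooth in the supremum norm, and under the second dependence condition, its error is governed by the linear term once the density has Hölder smoothness $s>(d-6\gamma)/4$. In that setting the threshold is sharp in the minimax sense.

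**Keywords:** Delta Method, Kernel Estimation, Absolute Regularity, Generalized Functions, Higher Order Correction, Minimal Smoothness.

## 1. Introduction

A nonlinear functional of a kernel estimator is usually analyzed by splitting it into a linear term and a remainder. Aït-Sahalia [1994] made this a general theorem for β-mixing data by letting the functional derivative be a generalized function. That theorem has two limitations. The derivative must be a bounded cadlag function plus finitely many derivatives of Dirac masses. And the squared estimation error of the density must be negligible against the standard error of the functional. The second condition forces a large bandwidth, hence a smooth density. For the trimmed entropy on the line it requires more than two derivatives.

This paper removes both limitations. Theorem 1 keeps the plug-in estimator and admits generalized derivatives of any form, including fractional singularities and measures on curved or fractal sets. It also shows that the remainder may dominate the linear term and still affect only the centering. Theorem 2, the main result, restores the correct centering by modifying the estimator. It needs more derivatives of the functional but far fewer of the density. For the entropy, any Hölder exponent $s\ge 1/2$ suffices under the original mixing condition. For functionals smooth in the supremum norm, with derivatives singular of order $\gamma$, the threshold is $s>(d-6\gamma)/4$ under the stronger dependence condition A1(b) below. Theorem 3 shows that this cannot be lowered. A1(b) is used for all unbounded derivatives, and Section 2.1 explains why some such strengthening is unavoidable.

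The closest earlier work on the remainder concerns independent data. For root-$n$ integral functionals, the threshold $d/4$ goes back to Bickel and Ritov [1988] and Birgé and Massart [1995]. Koltchinskii and Li [2023] and Chang and Kuchibhotla [2026] debias general smooth functionals on Banach spaces. The estimator of Theorem 2 adapts the sample-split Taylor estimator of Koltchinskii and Li. It also discards products of high frequencies, an idea used for particular functionals by Kerkyacharian and Picard [1996] and Robins et al. [2008]. Among slower-than-root-$n$ functionals, Newey [1994] treats partial means, and Chen and Gao [2026] treat integrals over submanifolds. For the plug-in, Cattaneo and Jansson [2018] allow a non-negligible quadratic term, and Mason, Nadaraya and Sokhadze [2010] apply bounded differences to integral functionals. For time series, Chen, Liao and Sun [2014] show that dependence does not affect the variance of sieve estimators of irregular functionals. To my knowledge, no earlier theorem gives asymptotic normality down to the minimal smoothness for general smooth functionals with singular derivatives, even for independent data.

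Section 2 states the limit theorems. Section 3 estimates the variances, and Section 4 gives rates and the lower bound. Section 5 contains examples and Section 6 concludes. The Appendix contains the proofs.

## 2. The Delta Method with Arbitrary Generalized Derivatives

### 2.1. Assumptions

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary in $\mathbb R^d$ with marginal density $f$, and observe $X_1,\dots,X_n$. Let $\beta_k$ be the total variation distance (supremum over events) between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

**Assumption A1.** $\beta_k=O(k^{-\delta})$, and one of the following holds:

(a) $\delta>1$;

(b) $\delta>2$, and the pairs $(X_0,X_k)$, $k\ge1$, have densities $f_{0,k}$ bounded uniformly in $k$.

The two cases are treated together with the following notation, where $|A|$ is Lebesgue measure:
$$
\begin{array}{llll}
\text{(a)} & N(u)=\sup_x|u(x)|, & d_*=d(1+1/\delta), & \ell_n=1;\\[2pt]
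\text{(b)} & N(u)=\sup_{|A|\le1}\big(\int_Au^2\big)^{1/2}, & d_*=d, & \ell_n=\log n.
\end{array}
$$
In case (b), $N(u)<\infty$ exactly when $u\in L^2+L^\infty$.

Case (a) is the assumption of Aït-Sahalia [1994]. It does not suffice for part (ii) of his theorem. Let $X_i$ repeat $X_{i-1}$ with probability $1/2$ and be a fresh draw from $f$ otherwise. Then $\beta_k\le2^{-k}$, but the kernel estimator of $f(y)$ is a sum over independent runs, with three times the asymptotic variance stated there. Sköld and Roberts [2003] found this effect for Metropolis–Hastings chains. Conditions like (b) are customary for pointwise estimation; see Robinson [1983] and Bosq, Merlevède and Peligrad [1999].

For $t\ge0$, let $C^t$ be the space of functions with bounded continuous derivatives up to order $\lfloor t\rfloor$, the last being $(t-\lfloor t\rfloor)$-Hölder, with the usual norm.

**Assumption A2.** $f\in C^s$ for some real $s>0$.

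**Assumption A3.** The kernel $K$ is even, infinitely differentiable and supported in the unit ball. It integrates to one, and its moments of orders $1,\dots,\lfloor s\rfloor$ vanish.

Write
$$K_h=h^{-d}K(\cdot/h),\qquad e^h_x=K_h(\cdot-x),\qquad \hat f_h=\frac1n\sum_{i=1}^ne^h_{X_i},\qquad f_h=K_h*f .$$
Throughout, $h=h_n\to0$, and $c,C$ denote positive constants that may change between occurrences. Taylor's formula gives, for integers $0\le m<s$ and $h\le1$,
$$\|K_h*u-u\|_{C^m}\le Ch^{s-m}\|u\|_{C^s}.\tag{1}$$

### 2.2. Functional Differentiation

Let $\mathbb B$ be $C^m$, the Sobolev space $H^m$, or the intersection of either with $L^1$. Let $\Phi$ be a real functional, Fréchet differentiable at $f\in\mathbb B$. Its derivative $D\Phi[g]$ at a point $g$, restricted to test functions, is a Schwartz distribution $\varphi[g]$. Define the *smoothed derivative*
$$\psi_h[g](x)=D\Phi[g](e_x^h)=(\varphi[g]*K_h)(x),$$
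and abbreviate $\varphi=\varphi[f]$ and $\psi_h=\psi_h[f]$. The linear term is then a sample mean:
$$D\Phi[f](\hat f_h-f_h)=\frac1n\sum_{i=1}^n\{\psi_h(X_i)-E\psi_h(X_0)\}.$$

### 2.3. Generalized Functions

**Assumption A4.** One of the following holds.

(i) *Regular case.* $\varphi$ is a function with $N(\varphi)<\infty$, and
$$V=\sum_{k\in\mathbb Z}\operatorname{Cov}(\varphi(X_0),\varphi(X_k))>0.$$
Put $\sigma_h^2=V$.

(ii) *Irregular case.* A1(b) holds, and $\varphi=\varphi_0+\varphi_1$. Here $N(\varphi_0)<\infty$, while $\varphi_1\notin L^2$ is a distribution with compact support in $\{f>0\}$. Put $\sigma_h^2=\int\psi_h^2f$. The bandwidth satisfies the Lindeberg-type condition
$$\sup_x|\psi_h(x)|=o(n^{1/2}\sigma_h).\tag{2}$$

Lemma 2 shows that $\sigma_h\to\infty$ in case (ii). It also shows that (2) holds for *every* such $\varphi$ when $nh^{d+\varepsilon}\to\infty$ for some $\varepsilon>0$.

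Under A1(b), therefore, every distribution with compact support in $\{f>0\}$ is covered, except in the degenerate case $V=0$. The variance contains the serial covariances when $\varphi\in L^2$, and involves only the marginal law otherwise. The dividing line is square integrability, not the cadlag property.

### 2.4. The Plug-in Estimator

**Theorem 1.** *Assume A1–A4. Each of the conditions below implies that, for some nonrandom $B_n$,*
$$n^{1/2}\sigma_h^{-1}\{\Phi(\hat f_h)-\Phi(f)-B_n\}\xrightarrow{d}\mathcal N(0,1).$$

*(i) $\Phi(\hat f_h)-\Phi(f)-D\Phi[f](\hat f_h-f)=o_P(n^{-1/2}\sigma_h)$. In this case one may take $B_n=D\Phi[f](f_h-f)$.*

*(ii) There are closed convex sets $U_n\ni f$ with $P(\hat f_h\in U_n)\to1$, on each of which $\Phi$ has a bounded Fréchet derivative, such that*
$$w_n(x)=\sup_{g\in U_n}|\psi_h[g](x)-\psi_h(x)|\quad\text{satisfies}\quad \ell_nN(w_n)=o(\sigma_h).$$

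*(iii) $\mathbb B=C^m$ for an integer $m<s$. For a compact set $Q$, put $|u|_Q=\max_{|\lambda|\le m}\sup_Q|\partial^\lambda u|$. For some $r,\varepsilon>0$, $\Phi$ has a bounded Fréchet derivative on $\{g:|g-f|_Q<r\}$, and on that set*
$$|\psi_h[g]-\psi_h|\le|g-f|_Q^{\varepsilon}\,W_h$$
*for functions $W_h$ with $N(W_h)=O(\sigma_h)$. Finally, $h=n^{-\alpha}$ with $0<\alpha<1/(2m+d+d/\delta)$.*

Condition (i) is the classical route, now available for arbitrary derivatives. Conditions (ii) and (iii) do not require the remainder to be small against the standard error, and they need no second derivative. For the trimmed entropy on the line, Aït-Sahalia's bandwidth condition requires $\alpha<1/4$, and the quadratic term ceases to be negligible at $\alpha=1/2$. Condition (iii) allows every $\alpha<\delta/(1+\delta)$, a bound that exceeds $1/2$. In that range $B_n$ includes a bias due to nonlinearity, which the next estimator removes.

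### 2.5. The Corrected Estimator

Fix integers $0\le m\le m'<s$ and a real $\gamma\ge0$, and take $\mathbb B=C^m$. Put $M=\lfloor s+d/2\rfloor+1$. Fix an integer $J\ge2$ with $(J+1)(s-m)>2M+d$.

**Assumption A5.** For some $r>0$, $\Phi$ has bounded continuous Fréchet derivatives of orders $1,\dots,J+1$ on $\{\|g-f\|_{C^m}<r\}$. Moreover, for $\|g-f\|_{C^{m'}}<r$, $1\le j\le J$ and all $0<h\le1$,
$$N\big(x\mapsto D^j\Phi[g](e_x^h,u_2,\dots,u_j)\big)\le Ch^{-\gamma}\prod_{i=2}^j\|u_i\|_{C^{m'}}.\tag{3}$$

The exponent $\gamma$ measures how singular the derivatives are. No integral form or locality is imposed on $\Phi$. Under A1(b), inequality (3) holds automatically with $m'=m$ and $\gamma=m+d/2$, by (A.5) in the Appendix. Smaller values of $\gamma$ express that the functional involves some averaging.

Split the sample as follows. Let $I_0=\{1,\dots,n_0\}$ with $n_0=\lceil n/\log n\rceil$, and let $I=\{n_0+\lceil\sqrt n\rceil,\dots,n\}$. Choose subintervals $I_1,\dots,I_J$ of $I$, each of length at least $n/(2J)$, at mutual distances at least $\sqrt n$.

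Let $\tilde f$ be the kernel estimator on $I_0$ with bandwidth $h_0=n^{-1/(4M+2d)}$. Let $\hat f_{I,h}$ be the one on $I$ with bandwidth $h$. Let $\mathbb P_i$ be the empirical measure on $I_i$. Define
$$\Delta_0=K,\qquad\Delta_a=K_{2^{-a}}-K_{2^{1-a}}\ \ (a\ge1),\qquad\hat u_{i,a}=\Delta_a*(\mathbb P_i-\tilde f).$$
With $L=\lceil\log_2\{h^{-1}(\log n)^{J/(s-m)}\}\rceil$, the corrected estimator is
$$
\hat\Phi=\Phi(\tilde f)+D\Phi[\tilde f](\hat f_{I,h}-\tilde f)+\sum_{j=2}^J\frac1{j!}\sum_{a_1+\dots+a_j\le L}D^j\Phi[\tilde f](\hat u_{1,a_1},\dots,\hat u_{j,a_j}).\tag{4}
$$
Set $\hat\Phi=0$ if this expression is undefined. Because the *sum* of the $a_i$ is bounded, at most one argument of each term has resolution finer than about $h^{1/2}$.

**Theorem 2.** *Assume A1–A3 and A5. Let $\nu=\max(0,d_*+2m'-2\gamma)$ and $h=n^{-\alpha}$, with $\alpha>0$.*

*(i) If $\alpha\nu<6$, then*
$$\hat\Phi-\Phi(f)=D\Phi[f](\hat f_{I,h}-f)+o_P\big(h^{s-m}+n^{-1/2}h^{-\gamma}\big)+O_P\big((\log n)^Cn^{-1}h^{-\gamma-\nu/4}\big),$$
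*and the first term is $O_P(h^{s-m}+n^{-1/2}h^{-\gamma})$. These bounds are uniform over laws that share the constants in A1, A2 and A5.*

*(ii) Suppose also that A4 holds, that $\sigma_h\ge ch^{-\gamma}$, and that*
$$\frac1{2(s-m+\gamma)}<\alpha<\frac2\nu\qquad(2/0=\infty).\tag{5}$$
*Then*
$$n^{1/2}\sigma_h^{-1}\{\hat\Phi-\Phi(f)\}\xrightarrow{d}\mathcal N(0,1).$$

The interval (5) is nonempty exactly when
$$s>m+\frac{m'}2+\frac{d_*-6\gamma}4.\tag{6}$$
It can contain bandwidths with $nh^d\to0$, for which the kernel density estimator is itself inconsistent.

## 3. Consistent Estimation of the Asymptotic Variances

A single batch means estimator serves in both the regular and the irregular case. Cut $I$ into $q$ consecutive batches of length $t$, discarding any remainder. Given a function $\hat\psi$, put
$$S_j=t^{-1/2}\sum_{i\in\text{batch }j}\hat\psi(X_i),\qquad\hat\sigma^2=\frac1q\sum_{j=1}^q(S_j-\bar S)^2 .$$

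**Proposition 1.** *Assume A1–A4 and $q,t\to\infty$. In the irregular case assume (2) with $t$ in place of $n$. If $\hat\psi$ is computed from $I_0$ and $N(\hat\psi-\psi_h)=o_P(\sigma_h)$, then $\hat\sigma/\sigma_h\to1$ in probability. Under the conditions of Theorem 2(ii), one may take $\hat\psi=\psi_h[\tilde f]$.*

The condition on $t$ holds whenever $q$ grows slowly enough. In the setting of Theorem 2(ii), the interval $\hat\Phi\pm1.96\,\hat\sigma/\sqrt n$ then has asymptotic coverage 95%.

## 4. Rates of Convergence

Suppose (6) holds and take $\alpha=1/\{2(s-m+\gamma)\}$. Theorem 2(i) gives the *first-order rate*
$$\hat\Phi-\Phi(f)=O_P\big(n^{-(s-m)/\{2(s-m+\gamma)\}}\big),$$
which balances the bias and the standard deviation of the linear term. Under the conditions of Theorem 2(ii), a slightly larger $\alpha$ gives a centered normal limit. This costs an arbitrarily small power of $n$, and costs nothing when $\gamma=0$.

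If (6) fails, take $\alpha=1/(s-m+\gamma+\nu/4)$. The error is then $O_P((\log n)^Cn^{-\alpha(s-m)})$. For $m=m'=0$ under A1(b), this is $n^{-4s/(4s+d+2\gamma)}$ up to logarithms. The next result shows that the slowdown is unavoidable.

Say that a nonzero measure $\mu$ with compact support $Q$ has *codimension* $p\in[0,d]$ if
$$cr^{d-p}\le\mu(B(x,r))\le Cr^{d-p}\qquad(x\in Q,\ 0<r\le1).$$
Such measures exist for every real $p\in[0,d]$: take Lebesgue measure on a cube, a product of Cantor measures, or a point mass.

**Theorem 3.** *Let $0\le\gamma\le d/2$ and $s>0$. Let $\mu$ have codimension $2\gamma$, and let $\Phi(g)=\int g^2d\mu$. Let $f_0$ be a smooth compactly supported density that equals a positive constant near $Q$. For $\eta>0$, let $\mathcal F$ be the set of densities with $\|f-f_0\|_{C^s}\le\eta$. For independent data there is $c>0$ such that, for all large $n$ and every estimator $T_n$,*
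$$\sup_{f\in\mathcal F}P_f\big(|T_n-\Phi(f)|\ge cn^{-4s/(4s+d+2\gamma)}\big)\ge1/8 .$$

Independent data satisfy A1(b), and this $\Phi$ satisfies A5 with $m=m'=0$ (Example 1). When $s<(d-6\gamma)/4$, the lower bound exceeds the first-order rate by a power of $n$. Thus, for $m=m'=0$ under A1(b), no estimator attains that rate uniformly below the threshold (6).

## 5. Examples and Applications

**Example 1: Integrals over Sets of Any Dimension**

Let $\mu$ have codimension $p$ and support $Q\subset\{f>0\}$. Let
$$\Phi(g)=\int\Psi(x,g(x))\,\mu(dx),$$
with $\Psi$ smooth near the graph of $f$ over $Q$. This includes the trimmed entropy ($p=0$), integrals over compact submanifolds or fractals, and point values ($p=d$). The derivative is $\varphi=\partial_2\Psi(x,f(x))\,\mu(dx)$. Assume that $\varphi\ne0$, and that $V>0$ if $p=0$.

Put $W_h(x)=h^{-d}\mu(B(x,h))$. Then $\sup W_h\le Ch^{-p}$ and $\int W_h\le C$, so $\|W_h\|_2\le Ch^{-p/2}$. Moreover,
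$$|D^j\Phi[g](e_x^h,u_2,\dots,u_j)|\le CW_h(x)\prod_{i\ge2}\sup_Q|u_i|.$$
Hence A5 holds with $m=m'=0$ and $\gamma=p/2$ under A1(b), and also under A1(a) if $p=0$. When $p=0$, $\varphi$ is bounded.

When $p>0$, the $h$-neighborhood of $Q$ has volume $O(h^p)$, because $W_{2h}\ge ch^{-p}$ there. So $Q$ is Lebesgue null and $\varphi\notin L^2$. Choose a test function $\chi$ with $\varphi(\chi)\ne0$. Since $\int\psi_h\chi\to\varphi(\chi)$, the Cauchy–Schwarz inequality on that neighborhood gives $\|\psi_h\|_2\ge ch^{-p/2}$. Thus $\sigma_h\asymp h^{-p/2}$, and (2) holds when $\alpha p<1$.

Theorem 1(iii) therefore applies for $\alpha<1/(d+d/\delta)$. Under A1(b), Theorem 2(ii) applies for
$$\frac1{2s+p}<\alpha<\min\Big(\frac2{d-p},\frac1p\Big),$$
which is possible as soon as $s>(d-3p)/4$. By comparison, the quadratic term of the plug-in is of order $1/(nh^d)$. At $h=n^{-1/(2s+p)}$ it is negligible only if $s>d-p$. For a surface in $\mathbb R^3$, the requirement falls from $s>2$ to $s>0$.

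**Example 2: Integrated Functionals of Derivatives**

Let
$$\Phi(g)=\int\omega(x)\,\Psi\big(x,(\partial^\lambda g(x))_{|\lambda|\le m}\big)\,dx,$$
where $\omega$ is a test function, $\Psi$ is smooth near the values of its arguments at $f$, and $s>2m$. Integration by parts gives $D^j\Phi[g](e^h_x,u_2,\dots,u_j)=\int e^h_xv$, with $\sup|v|\le C\prod_i\|u_i\|_{C^{2m}}$. So $\varphi$ is bounded, and A5 holds with $m'=2m$ and $\gamma=0$.

If $V>0$ and $s>2m+d_*/4$, every $\alpha$ in (5) yields
$$n^{1/2}\{\hat\Phi-\Phi(f)\}\xrightarrow{d}\mathcal N(0,V).$$
Under A1(b) the threshold is $2m+d/4$, the value found by Birgé and Massart [1995] for independent data.

**Example 3: A Fractional Singularity**

Let $d=1$, assume A1(b) and $f(y)>0$, and let
$$\Phi(g)=\int_y^{y+1}(x-y)^{-\tau}g(x)\,dx .$$
For $0<\tau<1/2$, the derivative is unbounded but square integrable. The standard error is of order $n^{-1/2}$ and involves the serial covariances.

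Now let $\tau=1/2$, as in Abel inversion. Then $\psi_h=\varphi+O(h(x-y)^{-3/2})$ on $[y+2h,y+1-h]$. It is $O(h^{-1/2})$ within $2h$ of $y$, and $O(1)$ elsewhere. Hence $\sigma_h^2=f(y)\log(1/h)+O(1)$. With $h=1/n$ and $s\ge1/2$, Theorem 1(i) gives
$$(n/\log n)^{1/2}\{\Phi(\hat f_h)-\Phi(f)\}\xrightarrow{d}\mathcal N(0,f(y)).$$
Neither derivative belongs to the scale of spaces used by Aït-Sahalia [1994].

## 6. Conclusions

Under the dependence conditions stated here, the delta method for kernel functionals needs neither a derivative of Dirac form nor a negligible quadratic remainder. Square integrability of the derivative decides whether serial covariances enter the variance formula. For a smooth functional, the order of singularity of its derivatives gives the smoothness threshold (6). That threshold was shown to be sharp for $m=m'=0$ under A1(b). Its sharpness under A1(a), the limit law at the threshold itself, and adaptation to an unknown $s$ are not addressed.

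## Appendix

Two facts about β-mixing are used.

First, $q$ blocks of observations at mutual distances at least $k$ have a joint law within total variation $(q-1)\beta_k$ of the product of their laws. This follows from the definition by induction.

Second, Goldstein [1979] proved that any two random sequences $(Y_i)$ and $(Y_i')$ in a Polish space can be coupled so that, for every $k$, the probability that $Y_i\ne Y_i'$ for some $i\ge k$ equals the total variation distance between the laws of $(Y_i)_{i\ge k}$ and $(Y_i')_{i\ge k}$. Apply this to $Y_i=(X_i,A)$ and $Y_i'=(X_i^*,A')$ for $i\ge1$. Here $A=(X_i)_{i\le0}$, while $A'$ and $(X^*_i)_{i\ge1}$ are independent copies of the past and the future. Since $\beta_k\to0$, the coupling has $A=A'$ almost surely. We obtain a copy $(X_i^*)_{i\ge1}$ of the future, independent of the past, such that the decreasing events
$$\mathcal E_k=\{X_i\ne X_i^*\text{ for some }i\ge k\}$$
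satisfy $P(\mathcal E_k)\le\beta_k$.

Let $\kappa=1$ under A1(a) and $\kappa=1/2$ under A1(b), and put $\theta_k=\beta_k^\kappa$. In both cases $\theta_k=O(k^{-1-\epsilon})$ for some $\epsilon\in(0,1)$.

**Lemma 1 (Covariances).** *Under A1 and A2, $Eu(X_0)^2\le CN(u)^2$. If $(Y,Y')$ has density $f\otimes f$ or the law of $(X_0,X_k)$, $k\ge1$, then for any event $\mathcal E$,*
$$E\big[|u(Y)v(Y')|1_{\mathcal E}\big]\le CP(\mathcal E)^\kappa N(u)N(v).\tag{A.1}$$
*Let $U$ and $W$ be Hilbert space valued functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ respectively, with $\|U\|\le|u(X_0)|$ and $\|W\|\le|v(X_k)|$. Then*
$$|E\langle U,W\rangle-\langle EU,EW\rangle|\le C\theta_kN(u)N(v).\tag{A.2}$$
*For a Hilbert space valued function $v$,*
$$E\Big\|\sum_{i=1}^t\{v(X_i)-Ev(X_0)\}\Big\|^2\le CtN(\|v\|)^2.\tag{A.3}$$

*Proof.* The first two claims are immediate in case (a). In case (b), the set $\{|u|>N(u)\}$ has measure at most one, since otherwise a subset of measure one would contradict the definition of $N$. Thus $u=u'+u''$ with $\|u'\|_2\le N(u)$ and $\sup|u''|\le N(u)$. This gives the first claim, because $f$ is bounded.

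The measure $P\{(Y,Y')\in\cdot\,,\mathcal E\}$ and its two marginals have bounded densities of mass $P(\mathcal E)$. The $L^2$ norms of these densities are therefore at most $CP(\mathcal E)^{1/2}$. Split $u$ and $v$ as above and apply the Cauchy–Schwarz inequality to obtain (A.1).

Let $W^*$ be $W$ computed from $X^*$. The left side of (A.2) equals $|E\langle U,W-W^*\rangle|$. This is at most $E[|u(X_0)|(|v(X_k)|+|v(X_k^*)|)1_{\mathcal E_k}]$, so (A.1) applies. Summing over lags gives (A.3). ∎

**Lemma 2 (Central Limit Theorem).** *Assume A1–A3, and A4 without (2). In case (ii), $\sigma_h\to\infty$ and $\sup|\psi_h|=O(h^{-(d+\varepsilon)/2}\sigma_h)$ for every $\varepsilon>0$.*

*Let $h\to0$ and $t\to\infty$, with $\sup|\psi_h|=o(t^{1/2}\sigma_h)$ in case (ii). Then*
$$t^{-1/2}\sigma_h^{-1}\sum_{i=1}^t\{\psi_h(X_i)-E\psi_h(X_0)\}$$
*converges in law to $\mathcal N(0,1)$, and its variance tends to one.*

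*Proof.* We first reduce to sums $t^{-1/2}\sum_iv(X_i)$, where $v$ depends on $(h,t)$ and, with $c_k=Ev(X_0)v(X_k)$,
$$Ev(X_0)=0,\qquad N(v)\le C,\qquad\eta:=t^{-1/2}\sup|v|\to0,\qquad\sum_{k\in\mathbb Z}c_k\to1.\tag{A.4}$$
By (A.2), $|c_k|\le C\theta_{|k|}$ for $k\neq0$. So the last limit may be computed term by term, and it implies the convergence of the variance.

*Case (i).* Write $\varphi=\varphi'+\varphi''$ with $\varphi'\in L^2$ and $\varphi''$ bounded, taking $\varphi'=0$ under A1(a). Replace $\varphi'$ by $\varphi'1\{|\varphi'|\le t^{1/4}\}$. By (A.3), this changes the normalized sum by $o(1)$ in mean square. The modified $\psi_h$ is $O(t^{1/4})$, has bounded $N$-norm, and converges to $\varphi$ in $L^2(f\,dx)$. Centering it and dividing by $V^{1/2}$ gives (A.4).

*Case (ii).* Put $\chi_h=\varphi_1*K_h$, which converges to $\varphi_1$ as a distribution. If $\|\chi_h\|_2$ stayed bounded along a subsequence, weak compactness would put $\varphi_1$ in $L^2$. So $\|\chi_h\|_2\to\infty$. Also $N(\varphi_0*K_h)\le C$, and $f\ge c$ on the support of $\chi_h$ for small $h$. Hence $\sigma_h\asymp\|\chi_h\|_2$.

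The functions $\chi_h/\sigma_h$ are bounded in $L^2$ and tend to zero as distributions. They therefore tend to zero weakly in $L^2(\mathbb R^d)$, and their tensor squares do so in $L^2(\mathbb R^{2d})$. Since $f$ and $f_{0,k}$ are square integrable,
$$E\chi_h(X_0)=o(\sigma_h),\qquad E\chi_h(X_0)\chi_h(X_k)=o(\sigma_h^2)\quad(k\ge1).$$
So $v=\{\psi_h-E\psi_h(X_0)\}/\sigma_h$ has $c_0\to1$ and $c_k\to0$ for $k\neq0$. This gives (A.4).

For the supremum bound, use
$$\sup|\chi_h|\le C\int|\mathcal F\varphi_1(\xi)\,\mathcal FK(h\xi)|\,d\xi,$$
where $\mathcal F$ is the Fourier transform. By the Cauchy–Schwarz inequality and Plancherel's theorem, the region $|\xi|\le h^{-1-\varepsilon/d}$ contributes at most $Ch^{-(d+\varepsilon)/2}\|\chi_h\|_2$. Outside it, $h|\xi|\ge|\xi|^{\varepsilon/(d+\varepsilon)}$. There $\mathcal F\varphi_1$ grows at most polynomially and $\mathcal FK$ decreases faster than any power, so the contribution is $O(1)$. Finally, $\sup|\varphi_0*K_h|\le Ch^{-d/2}$.

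*Normality under (A.4).* We use a telescoping argument of the kind in Rio [1995]. Fix $z\in\mathbb R$ and an integer $k_0$. Put
$$\xi_j=t^{-1/2}v(X_j),\qquad Y_j=e^{\mathrm iz(\xi_1+\dots+\xi_j)},\qquad Y_0=1,\qquad D_j=Y_j-Y_{j-1}.$$
Then $|D_j|\le|z\xi_j|$, and
$$D_j=Y_{j-1}\{\mathrm iz\xi_j-z^2\xi_j^2/2+O(\eta\xi_j^2)\}.$$
For $l\le j$ we have $|\xi_l\xi_j|\le\eta|\xi_l|$, so (A.2) gives
$$|\operatorname{Cov}(Y_{l-1},\xi_l\xi_j)|\le\sum_{i<l}|\operatorname{Cov}(D_i,\xi_l\xi_j)|\le C\eta/t .$$
Also $|EY_{l-1}-EY_{j-1}|\le C(j-l)\eta$. Hence, uniformly in $j>k_0$ and $0\le k\le k_0$,
$$E[Y_{j-k-1}\xi_{j-k}\xi_j]=t^{-1}c_kEY_{j-1}+o(1/t).$$

Next, $E[Y_{j-1}\xi_j]=\sum_{k=1}^{j-1}E[D_{j-k}\xi_j]$. By (A.2), each term with $k>k_0$ is $O(\theta_k/t)$. In the other terms substitute $D_{j-k}=\mathrm izY_{j-k-1}\xi_{j-k}+O(\eta|\xi_{j-k}|)$. Collecting terms and using (A.4), we get, uniformly in $j>k_0$,
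$$EY_j=\Big(1-\frac{z^2}{2t}\Big)EY_{j-1}+\frac1t\Big\{O\Big(\sum_{k>k_0}\theta_k\Big)+o(1)\Big\}.$$
The constant in the $O$ term does not depend on $k_0$. Since $EY_{k_0}\to1$, iteration gives $\limsup|EY_t-e^{-z^2/2}|\le C\sum_{k>k_0}\theta_k$. Let $k_0\to\infty$. ∎

Chazottes and Redig [2009] bound the variance of nonlinear statistics of Markov chains by coupling. The next proof combines coupling with a dyadic induction like that of Peligrad and Utev [2005].

**Lemma 3 (Fluctuation of the Remainder).** *Assume A1 and A2. Let $w\ge0$ be bounded and measurable, and let the measurable function $G$ satisfy*
$$|G(x)-G(x')|\le\sum_{i=1}^n\{w(x_i)+w(x_i')\}1\{x_i\ne x_i'\}.$$
*Then $\operatorname{Var}G(X_1,\dots,X_n)\le Cn\ell_n^2N(w)^2$ for $n\ge2$.*

*Proof.* Let $v_n$ be the supremum of the variance over all such $G$. It is nondecreasing in $n$, and $v_1\le2Ew(X_0)^2\le CN(w)^2$.

Take $G$ with $2l$ arguments. Let $A=(X_{1-l},\dots,X_0)$, $B=(X_1,\dots,X_l)$ and $B^*=(X_1^*,\dots,X_l^*)$. The Efron–Stein inequality for two independent vectors gives
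$$\operatorname{Var}G(A,B^*)\le E\operatorname{Var}\{G(A,B^*)\mid A\}+E\operatorname{Var}\{G(A,B^*)\mid B^*\}\le2v_l .$$
Moreover, $|G(A,B)-G(A,B^*)|\le\sum_{j\le l}\{w(X_j)+w(X_j^*)\}1_{\mathcal E_j}$. Because the $\mathcal E_j$ decrease, (A.1) yields
$$E\Big(\sum_{j\le l}w(X_j)1_{\mathcal E_j}\Big)^2\le\sum_{j\le l}E[w(X_j)^21_{\mathcal E_j}]+CN(w)^2\sum_{j\le l}j\theta_j,$$
and likewise for $X^*$. The last sum is $O(l^{1-\epsilon})$. The first sum on the right is at most $CN(w)^2$ in case (a), and at most $ClN(w)^2$ in case (b). Therefore
$$\Big(\frac{v_{2l}}{2l}\Big)^{1/2}\le\Big(\frac{v_l}{l}\Big)^{1/2}+CN(w)\zeta_l,$$
with $\zeta_l=l^{-\epsilon/2}$ in case (a) and $\zeta_l=1$ in case (b). Sum over $l=1,2,4,\dots$ until $2l\ge n$. ∎

**Lemma 4 (Bounds for Multilinear Terms).** *Assume A1–A3, and let $m'\ge0$ be an integer.*

*(i) Let $T$ be a bounded linear map from $C^{m'}$ to a Hilbert space. Let $Z$ be a centered kernel estimator with bandwidth $h\le1$, based on $t$ consecutive observations. Then*
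$$E\|TZ\|^2\le C\|T\|^2t^{-1}h^{-d_*-2m'}.$$

*(ii) Let $A$ be a bounded $l$-linear form on $C^{m'}$ such that, for all $h\le1$,*
$$N\big(x\mapsto A(e_x^h,v_2,\dots,v_l)\big)\le\tau h^{-\gamma}\prod_{i\ge2}\|v_i\|_{C^{m'}}.$$
*Let $Z_1,\dots,Z_l$ be independent centered kernel estimators with bandwidths $h_i\le1$, each based on at least $cn$ consecutive observations. Then*
$$EA(Z_1,\dots,Z_l)^2\le C\tau^2n^{-l}h_1^{-2\gamma}\prod_{i\ge2}h_i^{-d_*-2m'}.$$

*Proof.* (i) Put $v(x)=Te_x^h$. As $x$ ranges over a lattice $x_0+3h\mathbb Z^d$, the functions $e_x^h$ have disjoint supports. Every finite sum of them with signs $\pm1$ therefore has $C^{m'}$ norm at most $Ch^{-d-m'}$. Apply $T$ and average the squared norm over the signs to get
$$\sum_{x\in x_0+3h\mathbb Z^d}\|v(x)\|^2\le C\|T\|^2h^{-2d-2m'}.$$
This bounds $\sup\|v\|^2$. Integrating over $x_0\in[0,3h)^d$ gives
$$\int\|v(x)\|^2dx\le C\|T\|^2h^{-d-2m'}.\tag{A.5}$$
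In case (b), conclude by (A.3). In case (a), the covariance at lag $k$ is at most
$$C\min\Big(\int\|v\|^2,\ \beta_k\sup\|v\|^2\Big)\le C\|T\|^2h^{-d-2m'}\min(1,k^{-\delta}h^{-d}).$$
The last factor sums over $k$ to $O(h^{-d/\delta})$, which proves (i).

(ii) We show by induction on $j$ that, for all nonrandom $v_{j+1},\dots,v_l$,
$$EA(Z_1,\dots,Z_j,v_{j+1},\dots,v_l)^2\le C\tau^2n^{-j}h_1^{-2\gamma}\prod_{i=2}^jh_i^{-d_*-2m'}\prod_{i>j}\|v_i\|_{C^{m'}}^2 .$$
For $j=1$ this is (A.3). The statement for $j$ bounds the norm of the linear map
$$T:v\mapsto A(Z_1,\dots,Z_j,v,v_{j+2},\dots,v_l),$$
from $C^{m'}$ to the square integrable functions of $(Z_1,\dots,Z_j)$. By independence, the left side for $j+1$ equals $E\|TZ_{j+1}\|^2$. Part (i) completes the step. ∎

**Proof of Theorem 1.** Part (i) follows from Lemma 2.

(ii) Define
$$R(g)=\Phi(g)-\Phi(f)-D\Phi[f](g-f),\qquad\pi(u)=\sup_{g\in U_n}|(D\Phi[g]-D\Phi[f])(u)|.$$
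Then $\pi$ is a continuous seminorm on $\mathbb B$, and $\pi(e_x^h)=w_n(x)$. By convexity and the mean value theorem, $|R(g)-R(g')|\le\pi(g-g')$ on $U_n$. McShane's extension
$$\bar R(u)=\inf_{g\in U_n}\{R(g)+\pi(u-g)\}$$
agrees with $R$ on $U_n$ and satisfies the same inequality on all of $\mathbb B$.

The function $G(x)=n\bar R(n^{-1}\sum_ie^h_{x_i})$ thus meets the condition of Lemma 3 with $w=w_n$. So $\operatorname{Var}\bar R(\hat f_h)=o(\sigma_h^2/n)$. With probability tending to one, $R(\hat f_h)=\bar R(\hat f_h)$. Lemma 2 now gives the result with
$$B_n=D\Phi[f](f_h-f)+E\bar R(\hat f_h).$$

(iii) It suffices to prove that $|\hat f_h-f|_Q=O_P(n^{-2c})$ for some $c>0$. Then (ii) applies with $U_n=\{g:|g-f|_Q\le n^{-c}\}$ and $w_n\le n^{-c\varepsilon}W_h$.

The bound on $\alpha$ implies $\alpha(d+m)<\delta/(1+\delta)$. Choose $b$ with $1/(1+\delta)<b<1-\alpha(d+m)$, and cut the sample into blocks of length $t=\lceil n^b\rceil$, the last possibly shorter. Since $(n/t)\beta_t\to0$, the odd blocks may be treated as independent, and so may the even blocks.

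Fix $y$ and $|\lambda|\le m$. A centered block sum of $\partial^\lambda K_h(y-X_i)$ is bounded by $Cth^{-d-m}$. Its variance is at most $Cth^{-2m-d-d/\delta}$, by Lemma 4(i) in case (a), which also applies under A1(b). Bernstein's inequality bounds the contribution of either family of blocks to $\partial^\lambda(\hat f_h-f_h)(y)$ by
$$C\Big\{\Big(\frac{\log n}{nh^{2m+d+d/\delta}}\Big)^{1/2}+\frac{t\log n}{nh^{d+m}}\Big\}.$$
For $C$ large, the exceptional probability is below any prescribed negative power of $n$. Both terms decrease polynomially.

These contributions are Lipschitz in $y$ with constant $Ch^{-d-m-1}$. A union bound over a grid of mesh $n^{-1}h^{d+m+1}$, which has polynomially many points, extends the bound to $Q$. The bias is $O(h^{s-m})$ by (1). ∎

**Proof of Theorem 2.** Put $u=f-\tilde f$.

*Step 1: the pilot estimator.* By (A.3) in $H^M$,
$$E\|\tilde f-f_{h_0}\|_{H^M}^2\le Cn_0^{-1}h_0^{-2M-d}\le Cn^{-1/2}\log n .$$
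Since $M>s+d/2$, $H^M$ embeds in $C^s$. Also $n^{-1/4}(\log n)^{1/2}=o(h_0^s)$. Together with (1), this shows that, with probability tending to one,
$$\|u\|_{C^s}\le C,\qquad\|u\|_{C^m}\le Ch_0^{s-m},\qquad\|u\|_{C^{m'}}\le Ch_0^{s-m'}.$$
We work on this event, which depends only on $I_0$. By the choice of $J$, $\|u\|_{C^m}^{J+1}=o(n^{-1/2})$. Taylor's formula gives
$$\Phi(f)=\Phi(\tilde f)+\sum_{j=1}^J\frac1{j!}D^j\Phi[\tilde f](u,\dots,u)+o(n^{-1/2}).\tag{A.6}$$

*Step 2: the linear term.* The terms of order one in (4) and (A.6) differ by $D\Phi[\tilde f](\hat f_{I,h}-f)$. We replace $\tilde f$ by $f$ in this expression. By (1) and the bound on $D^2\Phi$,
$$(D\Phi[\tilde f]-D\Phi[f])(f_h-f)=o(h^{s-m}).$$
Integrating (3) with $j=2$ along the segment from $f$ to $\tilde f$ gives
$$N(\psi_h[\tilde f]-\psi_h)\le Ch^{-\gamma}h_0^{s-m'}.\tag{A.7}$$
The blocks $I_0$ and $I$ may be treated as independent, at a vanishing cost in total variation. Conditionally on $I_0$, (A.3) and (A.7) then give
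$$(D\Phi[\tilde f]-D\Phi[f])(\hat f_{I,h}-f_h)=o_P(n^{-1/2}h^{-\gamma}).$$

*Step 3: the truncation.* Write
$$\hat u_{i,a}=u_a+Z_{i,a},\qquad u_a=\Delta_a*u,\qquad Z_{i,a}=\Delta_a*(\mathbb P_i-f).$$
By (1), $\|u_a\|_{C^m}\le C2^{-a(s-m)}$, and $\sum_au_a=u$ in $C^m$. For $2\le j\le J$, the sum
$$\sum_{a_1+\dots+a_j\le L}D^j\Phi[\tilde f](u_{a_1},\dots,u_{a_j})$$
therefore differs from $D^j\Phi[\tilde f](u,\dots,u)$ by at most
$$C\sum_{a>L}(a+1)^{j-1}2^{-a(s-m)}\le CL^{J-1}2^{-L(s-m)}\le Ch^{s-m}/\log n .$$

*Step 4: the random terms of higher order.* Expand (4) by multilinearity. The terms not yet treated have the form $Y=D^j\Phi[\tilde f](v_1,\dots,v_j)$, with $j\ge2$ and $\sum_ia_i\le L$. Here $v_i=Z_{i,a_i}$ for $i$ in a nonempty set $S$, and $v_i=u_{a_i}$ otherwise. There are $O((\log n)^J)$ such terms. In bounding their sum, we may treat $I_0,I_1,\dots,I_J$ as independent.

Let $l=|S|$, and let $i_0$ maximize $a_i$ over $S$. By the symmetry of $D^j\Phi$, argument $i_0$ may be placed first. Each $Z_{i,a}$ is a centered kernel estimator, or the difference of two, with bandwidths of order $2^{-a}$. Also $\|u_a\|_{C^{m'}}\le Ch_0^{s-m'}$. So (3) and Lemma 4(ii) give
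$$E[Y^2\mid I_0]\le Ch_0^{2(s-m')(j-l)}\,n^{-l}\,2^{2\gamma a_{i_0}}\prod_{i\in S\setminus\{i_0\}}2^{(d_*+2m')a_i}.$$
Now $d_*+2m'\le2\gamma+\nu$ and $\sum_{i\in S}a_i\le L$. By the choice of $i_0$, $\sum_{i\in S\setminus\{i_0\}}a_i\le(1-1/l)L$. Hence
$$E[Y^2\mid I_0]\le Ch_0^{2(s-m')(j-l)}\,n^{-l}\,2^{2\gamma L+\nu(1-1/l)L}.$$
Recall that $2^L\le h^{-1}(\log n)^C$.

If $l=1$, then $j-l\ge1$, so the power of $h_0$ decreases polynomially in $n$ and absorbs all logarithms. These terms sum to $o_P(n^{-1/2}h^{-\gamma})$.

If $l\ge2$, write
$$n^{-l}2^{\nu(1-1/l)L}=n^{-2}2^{\nu L/2}\big(2^{\nu L/(2l)}/n\big)^{l-2}.$$
The last factor equals one for $l=2$. For $l\ge3$ it is at most one when $n$ is large, because $\alpha\nu<6$. These terms therefore sum to $O_P((\log n)^Cn^{-1}h^{-\gamma-\nu/4})$.

*Step 5: conclusion.* Steps 1–4 prove the expansion in (i). Its first term has mean $O(h^{s-m})$ by (1). It has variance $O(n^{-1}h^{-2\gamma})$ by (A.3) and (3). Every bound used depends on the law only through the constants in A1, A2 and A5, which gives the uniformity.

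Under (5), both $h^{s-m}$ and $(\log n)^Cn^{-1}h^{-\gamma-\nu/4}$ are $o(n^{-1/2}h^{-\gamma})$. Since $\sigma_h\ge ch^{-\gamma}$ and $|I|/n\to1$, part (ii) follows from Lemma 2. ∎

**Proof of Proposition 1.** Treat $I_0$ and $I$ as independent. As a function of $\hat\psi$, $\hat\sigma$ is a seminorm that vanishes on constants. By (A.3), its mean square at a fixed function $v$ is at most $CN(v)^2$. Conditioning on $I_0$, we may therefore replace $\hat\psi$ by $\psi_h-E\psi_h(X_0)$, with an error $o_P(\sigma_h)$.

After this replacement let $W_j=S_j/\sigma_h$. By (A.3), $E\bar W^2\le C/q$. By Lemma 2, $W_1\to\mathcal N(0,1)$ in law and $EW_1^2\to1$, so $W_1^2$ is uniformly integrable. For fixed $A>0$, summability of $\beta_k$ gives
$$\operatorname{Var}\Big\{q^{-1}\sum_j\min(W_j^2,A)\Big\}\le CA^2/q .$$
Letting $n$ and then $A$ tend to infinity shows that $q^{-1}\sum_jW_j^2\to1$ in probability. The last claim of the proposition follows from (A.7). ∎

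**Proof of Theorem 3.** We use the classical mixture of bumps with random signs, as in Birgé and Massart [1995]. Let $p=2\gamma$ and $\rho=n^{-2/(4s+d+p)}$. Take a maximal $4\rho$-separated set $x_1,\dots,x_q$ in $Q$. The bounds on $\mu$ give $q\asymp\rho^{p-d}$.

Let $\chi$ be a test function supported in $B(0,2)$, equal to one on $B(0,1)$, with $\int\chi=0$. Put $\chi_i=\chi((\cdot-x_i)/\rho)$. For signs $\varepsilon_i=\pm1$, define
$$f_\varepsilon=f_0+a\rho^s\sum_{i=1}^q\varepsilon_i\chi_i .$$
The supports of the $\chi_i$ are disjoint. So $f_\varepsilon\in\mathcal F$ for a small fixed $a>0$ and all large $n$. Moreover,
$$\Phi(f_\varepsilon)-\Phi(f_0)=2a\rho^s\sum_i\varepsilon_i\int f_0\chi_i\,d\mu+a^2\rho^{2s}\sum_i\int\chi_i^2\,d\mu .$$
The last sum is at least $\sum_i\mu(B(x_i,\rho))\ge c$. The first term is nonnegative for at least half of the sign vectors. For those, $\Phi(f_\varepsilon)\ge\Phi(f_0)+2r_n$, where $r_n=c\rho^{2s}=cn^{-4s/(4s+d+p)}$.

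Let $P_0$ be the law of the sample under $f_0$, and let $\bar P$ be the uniform mixture of its laws under the $f_\varepsilon$. Put $b=a^2\rho^{2s}\int\chi_i^2/f_0$, which does not depend on $i$ and is at most $Ca^2\rho^{2s+d}$. For independent sign vectors $\varepsilon$ and $\varepsilon'$,
$$E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=E\Big(1+b\sum_i\varepsilon_i\varepsilon_i'\Big)^n\le\cosh(nb)^q\le e^{qn^2b^2/2}\le e^{Ca^4}.$$
For $a$ small, $P_0$ and $\bar P$ are thus within $1/8$ in total variation.

Let $e=\sup_{f\in\mathcal F}P_f(|T_n-\Phi(f)|\ge r_n)$. Then
$$\frac78\le P_0\{T_n\ge\Phi(f_0)+r_n\}+\bar P\{T_n<\Phi(f_0)+r_n\}\le e+\Big(\frac12+e\Big).$$
Hence $e\ge3/16>1/8$. ∎
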